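# PROBLEM-ADAPTED LINE DIRECTIONS FOR STRONGLY CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line decomposition approximates the efficient set of a multiobjective optimization problem (MOP) by the points that are efficient along finitely many directions. We study the least number $K(\varepsilon)$ of directions, chosen for the given problem, that achieves Hausdorff error $\varepsilon$. The $p$ objectives on $\mathbb R^n$ are assumed to be $C^2$ and strongly convex, with the efficient set in the interior of the feasible hypercube. We prove that some finite set of directions is exact if and only if only finitely many cones of common ascent occur at efficient points. For analytic objectives, the only alternative is $K(\varepsilon)\ge c/\varepsilon$. Our main result is that this bound is nearly attained in high dimension. For fixed $p\ge3$ and large $n$, almost every quadratic problem, and almost every quadratic perturbation of a smooth problem, has $K(\varepsilon)\le C\varepsilon^{-1-O(n^{-1/(p-2)})}$. On the same problems, at least of order $\varepsilon^{-(p-1)}$ uniformly random directions are needed. The order $n^{-1/(p-2)}$ is optimal among bounds that persist under smooth perturbations. The constants $c$ and $C$ depend on the problem.

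**Keywords.** Decision-space decomposition; Efficient set; Perfect line directions.

**2020 Mathematics Subject Classification.** 90C29, 90C25.

## 1. INTRODUCTION

A decomposition method replaces a large optimization problem by small subproblems and assembles their solutions. Its value depends on how many subproblems it needs. For MOPs, decompositions of the decision space are studied in [1, 2]. Soriano, Mitkovski, and Wiecek [3, 4] take the subproblems to be lines. For each direction they collect the efficient segments of all parallel lines, and then they intersect these collections over the directions.

With all directions the intersection is the efficient set, and finite families of directions give convergence [3]. The error analysis in [4] covers one direction at a time and leaves the intersection open. In the experiments of [4], arbitrary directions perform poorly already in $\mathbb R^3$, while six directions derived for two quadratics with proportional Hessians perform very well. The authors ask whether such *perfect* directions exist for every MOP, and they call for a selection rule that depends on the objectives. The underlying obstacle is known in other settings. Cones of common descent can be arbitrarily narrow [5], and stationarity in each block of variables does not imply Pareto stationarity [6].

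This paper determines how much can be gained by adapting the directions to an individual problem. We consider strongly convex $C^2$ objectives whose efficient set is interior to the feasible hypercube. Let $K(\varepsilon)$ be the least number of directions that gives error at most $\varepsilon$. We prove four results.

1. A finite perfect set exists exactly when the efficient points have finitely many distinct ascent cones (Theorem 3.1).
2. An analytic problem with no perfect set has $K(\varepsilon)\ge c/\varepsilon$ (Theorem 5.3). Neither this result nor the first needs a rank or genericity condition.
3. Let $p\ge3$, $n\ge p^2$, and $s=\lfloor (n/p^2)^{1/(p-2)}\rfloor$. Almost every quadratic problem, and almost every quadratic perturbation of a smooth problem, satisfies
$$K(\varepsilon)\le C\varepsilon^{-1-(p-2)/s},$$
and the directions come from an explicit construction (Theorems 5.1 and 5.2).
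4. When $s\ge2$, arbitrarily small smooth perturbations of the analytic problems in item 3 can force the exponent up to $1+c_pn^{-1/(p-2)}$ (Theorem 5.4).

The third result is the main one. The descent cones are narrow in $p-1$ dimensions, which suggests the exponent $p-1$, and random directions do no better than that (Remark 5.1). With adapted directions, the exponent tends to $1$ as $n$ grows, for every fixed number of objectives.

Section 2 fixes the setting and collects basic facts. Perfect directions are characterized in Section 3. The selection algorithm is described in Section 4, and its error and the lower bounds are established in Section 5. Section 6 discusses limitations and open questions.

## 2. PRELIMINARIES

We state the assumptions, recall line decomposition, introduce ascent cones, and quote a result needed for the lower bounds.

### 2.1. Multiobjective optimization

For $p\ge2$ and a hypercube $X\subseteq\mathbb R^n$, consider
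$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. } x\in X. \tag{2.1}$$
A point $x'$ *dominates* $x$ if $f_i(x')\le f_i(x)$ for all $i\in[p]=\{1,\dots,p\}$, with at least one strict inequality. The efficient set $\mathscr E(Y)$ of $Y\subseteq X$ consists of the points of $Y$ that no point of $Y$ dominates.

Write $g_i=\nabla f_i$ and $f_\lambda=\sum_i\lambda_if_i$, and let $\Lambda$ be the unit simplex in $\mathbb R^p$. The following is assumed throughout.

**Assumption 2.1.** Each $f_i:\mathbb R^n\to\mathbb R$ is $C^2$, with $\nabla^2f_i\succeq\mu I$ for some $\mu>0$. For each $\lambda\in\Lambda$, the minimizer $y(\lambda)$ of $f_\lambda$ on $\mathbb R^n$ lies in the interior of $X$.

Then $\mathscr E:=\mathscr E(X)=y(\Lambda)$; see [7] or Lemma 2.2. Fix $L$ with $\nabla^2f_i\preceq LI$ on $X$. We call the problem *smooth* or *analytic* if $f$ is $C^\infty$ or real analytic near $\mathscr E$. By the implicit function theorem, $y$ extends to a $C^1$ map near $\Lambda$, which is smooth or analytic if the problem is.

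The letters $c,C$ denote positive constants that may depend on the problem and may change between lines. All bounds in $\varepsilon$ are asserted for sufficiently small $\varepsilon>0$.

### 2.2. Line decomposition

For $d\ne0$, put $X(d,x)=\{x+\alpha d:\alpha\in\mathbb R\}\cap X$. Only the line spanned by $d$ matters, so we normalize directions when convenient.

**Definition 2.1.** For a finite set $S$ of directions, let
$$E_S=\bigcap_{d\in S}\ \bigcup_{x\in X}\mathscr E(X(d,x)),\qquad \operatorname{err}(S)=\Delta_H(E_S,\mathscr E),$$
where $\Delta_H$ is the Hausdorff distance. The set $S$ is *perfect* if $E_S=\mathscr E$. We put $K(\varepsilon)=\min\{|S|:\operatorname{err}(S)\le\varepsilon\}$.

Thus $E_S$ is the output of the algorithm of [4] when every line in each direction of $S$ is used. We say that $d$ *eliminates* $x\in X$ if $x\notin\mathscr E(X(d,x))$. Since $\mathscr E\subseteq E_S$, we have $\operatorname{err}(S)\le\varepsilon$ exactly when every point farther than $\varepsilon$ from $\mathscr E$ is eliminated by some $d\in S$.

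**Lemma 2.1.** *If $d$ eliminates $x$, then the numbers $\langle g_i(x),d\rangle$ are all positive or all negative. The converse holds for $x\in\operatorname{int}X$. In particular, if $d$ eliminates $x$ and $\lambda\in\mathbb R^p$ is nonnegative, then*
$$\lambda_i|\langle g_i(x),d\rangle|\le|\langle\nabla f_\lambda(x),d\rangle|\qquad(i\in[p]).\tag{2.2}$$

*Proof.* If $x+\alpha d$ dominates $x$, strict convexity gives $\alpha\langle g_i(x),d\rangle<0$ for all $i$. Conversely, a short step along a common descent direction from an interior point is feasible. Inequality (2.2) holds because all terms of $\sum_i\lambda_i\langle g_i(x),d\rangle$ have one sign. □

### 2.3. Ascent cones

**Definition 2.2.** The *ascent cone* at $y\in\mathscr E$ is the polyhedral cone
$$N(y)=\{v\in\mathbb R^n:\langle g_i(y),v\rangle\ge0\text{ for all }i\in[p]\}.$$
For $\lambda\in\Lambda$, let $W(\lambda)=\operatorname{span}\{g_i(y(\lambda)):\lambda_i>0\}$.

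Since $\sum_i\lambda_ig_i(y(\lambda))=0$, we have
$$N(y(\lambda))\subseteq W(\lambda)^\perp,\quad\text{with equality if all }\lambda_i>0.\tag{2.3}$$
Part (i) of the next lemma adapts the classical equilibrium argument based on Walras' law [8].

**Lemma 2.2.**

*(i) Every $x\in X$ can be written as $y+v$ with $y\in y(\Lambda)$ and $v\in N(y)$.*

*(ii) For any such representation, $f_i(x)\ge f_i(y)+\frac\mu2\|v\|^2$ for all $i$, and $\frac\mu L\|v\|\le\operatorname{dist}(x,\mathscr E)\le\|v\|$.*

*(iii) For each $\varepsilon>0$, finitely many directions eliminate all $x\in X$ with $\operatorname{dist}(x,\mathscr E)\ge\varepsilon$.*

*Proof.* (i) The continuous functions $\varphi_i(\lambda)=\langle g_i(y(\lambda)),x-y(\lambda)\rangle$ satisfy $\langle\varphi(\lambda),\lambda\rangle=0$. By Brouwer's theorem, some $\lambda$ equals the projection of $\lambda-\varphi(\lambda)$ onto $\Lambda$. Then $\langle\varphi(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Lambda$. Taking the vertices of $\Lambda$ gives $\varphi_i(\lambda)\ge0$ for all $i$.

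(ii) The first inequality is strong convexity. For any $\lambda'\in\Lambda$,
$$\mu\|v\|^2\le\langle\nabla f_{\lambda'}(x),v\rangle\le L\|x-y(\lambda')\|\,\|v\|.$$
This gives the lower bound on the distance, and the upper bound is clear.

(iii) Let $x=y+v$ be such a point. Since $y\in\operatorname{int}X$ is strictly better than $x$ in each objective, $x'-v$ is feasible and dominates $x'$ for all $x'\in X$ near $x$. Compactness finishes the proof. □

### 2.4. Error analysis

Let $\mathbb R_{\rm an}$ be the ordered real field together with all restrictions to compact boxes of functions analytic near those boxes. A set is *definable* if it is described by a first-order formula in this structure.

**Theorem 2.1** ([9, 10])**.**

*(i) Every definable set is a finite union of connected analytic submanifolds. In particular, a definable subset of $\mathbb R$ is a finite union of points and intervals.*

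*(ii) Let $\mathbb H=\mathbb R((h^{\mathbb Q}))$ be the field of Hahn series in a positive infinitesimal $h$. Evaluate restricted analytic functions on $\mathbb H$ by their Taylor series at the nearest real point. Then $\mathbb H$ is an elementary extension of $\mathbb R_{\rm an}$.*

We use this as a transfer principle: *a first-order property that holds for the element $h$ of $\mathbb H$ holds for all small real $h>0$.* Otherwise, by (i), it would fail on a whole interval $(0,h_0)$, and by (ii) it would also fail on that interval in $\mathbb H$.

## 3. PERFECT LINE DIRECTIONS

To characterize perfect sets, we first show that each face of an ascent cone is approximated by ascent cones of no larger dimension.

**Lemma 3.1.** *Let $y\in\mathscr E$, and let $v$ lie in the relative interior of a face $F$ of $N(y)$. Then there are $y_k\in\mathscr E$ and $v_k\in N(y_k)$ such that $y_k\to y$, $v_k\to v$, and $\dim N(y_k)\le\dim F$.*

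*Proof.* Put $a_i=g_i(y)$, $I=\{i:\langle a_i,v\rangle=0\}$, and $V=\operatorname{span}\{a_i:i\in I\}$. Then $\dim F=n-\dim V$, so we may assume $V\ne\{0\}$. By (2.3), any weight that produces $y$ is supported in $I$. Hence $P=\operatorname{conv}\{a_i:i\in I\}$ contains $0$ and has full dimension in $V$. Choose a small $z\in P$ that lies in no proper subspace of $V$ spanned by some of the $a_i$. Such points accumulate at $0$.

Let $\Lambda_z$ be the set of $\lambda\in\Lambda$ supported in $I$ with $\sum_i\lambda_ia_i=z$. For these weights $\nabla f_\lambda(y)=z$, so $\|y(\lambda)-y\|\le\|z\|/\mu$. For $\lambda\in\Lambda_z$ and $w\in V$ with $\|w\|\le1$, define
$$\psi_i=\langle g_i(y(\lambda))-a_i,\ v+w\rangle\qquad(i\in I).$$
Then $\|\psi\|\le C\|z\|$. Consider the dual pair of linear programs
$$\min_{\lambda'\in\Lambda_z}\sum_{i\in I}\lambda'_i\psi_i,\qquad \max_{w'\in V,\ \theta\in\mathbb R}\{\theta-\langle z,w'\rangle:\ \psi_i+\langle a_i,w'\rangle\ge\theta\ \ (i\in I)\}.$$
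The vectors $(a_i,-1)$, $i\in I$, span $V\times\mathbb R$ because $0\in P$. So the dual has an optimal vertex, and this vertex satisfies $\|w'\|\le C\|\psi\|\le C_0\|z\|$, with $C_0$ independent of $z$.

Assume $C_0\|z\|\le1$, and let $B$ be the ball of radius $C_0\|z\|$ in $V$. Send $(\lambda,w)\in\Lambda_z\times B$ to the set of pairs $(\lambda',w')\in\Lambda_z\times B$ of primal and dual optimal solutions. This map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\lambda,w)$. There,
$$\langle g_i(y(\lambda)),v+w\rangle=\psi_i+\langle a_i,w\rangle\ge\theta\qquad(i\in I),$$
with equality when $\lambda_i>0$. Averaging with the weights $\lambda_i$ gives $\theta=0$. For $i\notin I$, the inner product on the left is positive when $z$ is small. Hence $v+w\in N(y(\lambda))$.

By the choice of $z$, the vectors $a_i$ with $\lambda_i>0$ span $V$. Thus $\dim W(\lambda)\ge\dim V$ for small $z$, and (2.3) gives $\dim N(y(\lambda))\le\dim F$. Now let $z\to0$. □

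**Theorem 3.1.** *Under Assumption 2.1, a finite perfect set exists if and only if the family $\{N(y):y\in\mathscr E\}$ is finite. Moreover, if $S=-S$ is perfect, then every $N(y)$ is generated as a convex cone by $S\cap N(y)$.*

*Proof.* Suppose the family is finite. In each cone, take a finite $\mu/(2L)$-net of its unit vectors. Let $x=y+v\notin\mathscr E$ be an interior point of $X$, written as in Lemma 2.2. Let $d\in N(y)$ be a net point closest to $v/\|v\|$. Then
$$\langle g_i(x),d\rangle\ge\langle g_i(x)-g_i(y),d\rangle\ge\mu\|v\|-\tfrac\mu2\|v\|>0$$
for all $i$, so $d$ eliminates $x$. By Lemma 2.2(iii), finitely many further directions eliminate the boundary of $X$.

Conversely, let $S=-S$ be perfect, and let $V(y)$ be the convex cone generated by $S\cap N(y)$. Since $S$ has finitely many subsets, it suffices to prove $V(y)=N(y)$. We use induction on $\dim N(y)$, the case of dimension zero being trivial. Because $S$ is finite, for all $x$ close to $y$ we have
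$$d\in S\ \text{ and }\ \langle g_i(x),d\rangle\ge0\text{ for all }i\quad\Longrightarrow\quad d\in N(y).\tag{3.1}$$

Let $v$ lie in the relative boundary of $N(y)$, and apply Lemma 3.1. By induction and (3.1), $v_k\in V(y_k)\subseteq V(y)$ for large $k$. Hence $v\in V(y)$. A closed convex cone is the convex hull of its relative boundary unless it is a subspace or half of a subspace [11, Theorem 18.4]. Only these two cases remain.

Suppose that $V(y)\ne N(y)$. In the first case, $V(y)$ is a subspace because $S=-S$. In the second, it is the subspace that bounds $N(y)$. Take $v\in N(y)\setminus V(y)$, write $y=y(\lambda)$, and let $x_h$ minimize $f_\lambda$ on $y+hv+V(y)$. Then $x_h\to y$ as $h\downarrow0$. Also $x_h-y\in N(y)\setminus\{0\}$, so $x_h$ is not efficient.

Some $d\in S$ therefore satisfies $\langle g_i(x_h),d\rangle>0$ for all $i$. By (3.1), $d\in V(y)$ when $h$ is small. But $\nabla f_\lambda(x_h)$ is orthogonal to $V(y)$, a contradiction. □

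**Example 3.1.** Let $f_i=\rho_i(\phi+\langle c_i,\cdot\rangle)$, where $\rho_i>0$ and $\phi$ is any strongly convex $C^2$ function. At an efficient point, $-\nabla\phi(y)$ is a point $\bar c$ of the polytope $\operatorname{conv}\{c_i\}$, and
$$N(y)=\{v:\langle c_i-\bar c,v\rangle\ge0\text{ for all }i\}.$$
This cone depends only on the smallest face containing $\bar c$. So perfect directions exist for every $p$, although $\mathscr E$ is in general curved. The objectives of [4, Example 5.6] have this form, with $p=2$ and $\phi$ quadratic.

**Example 3.2.** Let $p=2$, with distinct individual minimizers $a_1,a_2$. Then $g_1-g_2$ does not vanish on $\mathscr E$, and $N(y)=(g_1(y)-g_2(y))^\perp$ for $y\ne a_1,a_2$. By continuity, a perfect set exists exactly when $g_1-g_2$ has constant direction along $\mathscr E$. For quadratics with Hessians $Q_1,Q_2$, evaluating at the two endpoints shows that $Q_1(a_2-a_1)$ and $Q_2(a_2-a_1)$ must then be parallel. For $n\ge2$, this fails for almost all data.

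## 4. DIRECTION SELECTION ALGORITHM

In this section the problem is smooth. Put $m=p-1$, and identify $\lambda\in\Lambda$ with $t=(\lambda_1,\dots,\lambda_m)$. Let $G(x)$ be the $m\times n$ matrix with rows $g_j(x)-g_p(x)$. Let $\Gamma(t)=G(y(t))$, with rows $\Gamma_j(t)$.

We begin with the idea. Let $t$ be an interior weight. By (2.2), a unit direction that eliminates a point at distance $h$ from $y(t)$ satisfies $\Gamma(t)d=O(h)$. These are $m$ conditions, so a typical direction is useful for a set of weights of volume about $h^m$. If $\Gamma(\cdot)d$ vanishes to order $s$ along a hyperplane of weights, this volume grows to $h^{1+(m-1)/s}$. Such directions are rare, but it turns out to be enough that they span $\ker\Gamma(t)$.

The next condition guarantees this. Inverting a matrix of independent derivatives is a device familiar from Nash's embedding theorem [12], and we borrow the word "free" from that subject.

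**Definition 4.1.** For an integer $s\ge1$, let
$$A_s=\{\alpha\in\mathbb N_0^m:\ |\alpha|<s,\ \alpha_1\cdots\alpha_m=0\}.$$
The problem is *$s$-free* if, for every $t\in\Lambda$, the Taylor coefficients
$$\Gamma_{j,\alpha}(t)=\partial^\alpha\Gamma_j(t)/\alpha!\qquad(j\in[m],\ \alpha\in A_s)$$
are linearly independent in $\mathbb R^n$.

For $s=1$, this is the rank condition of Hamada et al. [7]. For an $s$-free problem, let $J(t)$ be the matrix with rows $\Gamma_{j,\alpha}(t)$. Let $b_{j,\alpha}(t)$ be the columns of its right inverse $R=J^T(JJ^T)^{-1}$.

**Definition 4.2.** The *base vectors* are the following continuous functions of $t$.

- Type $0$: the vectors $\pm b_{j,\alpha}$ with $\alpha\neq0$, and the columns of $\pm(I-RJ)$.
- Type $i\in[m]$: the vector $b_{i,0}$.
- Type $p$: the vector $-\sum_jb_{j,0}$.

The algorithm works through dyadic distances $h$ from the efficient set. At each distance it covers the weights by thin boxes and computes the base vectors once per box. It then adds to each base vector a fixed number of corrections of size $O(h)$.

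> **Algorithm: Direction Selection Algorithm**
>
> **Input:** An $s$-free problem; a tolerance $\varepsilon$; an integer $Z$; a scale $h_0\le1$; a finite set $S_0$ that eliminates all points at distance at least $\mu h_0/L$ from $\mathscr E$.
>
> **Output:** A direction set $S$.
>
> **Initialize:** $S=S_0$ and $\Xi=Z^{-1}\mathbb Z^m\cap[-Z,Z]^m$.
>
> **for** each $h\in\{h_0,h_0/2,h_0/4,\dots\}$ with $h\ge\varepsilon$, and each $a\in[m]$, **do**
>
> 1. Tile $\mathbb R^m$ by boxes with side $h$ in coordinate $a$ and side $h^{1/s}$ in the other coordinates.
> 2. In each box that meets $\Lambda$, choose a point $t^0\in\Lambda$.
> 3. For each such $t^0$, each base vector $b$, and each $\xi\in\Xi$, add $d=b(t^0)+h\sum_j\xi_jb_{j,0}(t^0)$ to $S$ unless $d=0$.
>
> **end**

The set $S_0$ exists by Lemma 2.2(iii) and does not depend on $\varepsilon$.

## 5. ERROR ANALYSIS

We bound the error of the algorithm and show that its hypothesis holds for almost every problem in high dimension. We then prove two lower bounds that apply to every choice of directions.

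### 5.1. The upper bound

**Proposition 5.1.** *Let the problem be $s$-free. There are $Z$ and $h_0$ such that, for all $h\le h_0$, the directions added at scale $h$ eliminate every point $x=y+v$ with $y\in\mathscr E$, $v\in N(y)$, and $h/2\le\|v\|\le h$.*

*Proof.* Let $\sigma^0=0\in\mathbb R^p$, and for $i\in[p]$ let $\sigma^i$ be the $i$th coordinate vector of $\mathbb R^p$. Put $\kappa^i=(\sigma^i_j-\sigma^i_p)_{j\in[m]}$.

For each base vector $b$ of type $i$, there is an index $a\in[m]$ such that
$$\Gamma(t)b(t^0)=\kappa^i+O\big(|t_a-t^0_a|+\|t-t^0\|^s\big)\qquad(t,t^0\in\Lambda).\tag{5.1}$$
For $b=\pm b_{j,\alpha}$ with $\alpha\ne0$, take $a$ with $\alpha_a\ge1$. For the other base vectors, take any $a$. To verify (5.1), expand its left side at $t^0$. The constant term is $\kappa^i$. Every other monomial of degree less than $s$ that does not involve $t_a-t_a^0$ has its exponent in $A_s$, and its coefficient is zero because $JR=I$.

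Now let $y=y(t)$, with weight vector $\lambda$, and put $\bar v=v/\|v\|$. The numbers $\theta_i=\langle g_i(y),\bar v\rangle$ are nonnegative, and $\lambda_i\theta_i=0$ by (2.3). Since $(J\bar v)_{j,0}=\theta_j-\theta_p$, the identity
$$\bar v=RJ\bar v+(I-RJ)\bar v$$
writes $\bar v$ as a nonnegative combination of the base vectors at $t$. The coefficients are uniformly bounded, and the vector of type $i\ge1$ has coefficient $\theta_i$.

The vector $\ell=\nabla f_\lambda(x)$ satisfies $\|\ell\|\le Lh$ and $\langle\ell,\bar v\rangle\ge\mu h/2$. Hence some base vector $b$ with a positive coefficient, say of type $i$, satisfies
$$\langle\ell,b(t)\rangle\ge c_1h\qquad\text{and}\qquad\langle\lambda,\sigma^i\rangle=0.\tag{5.2}$$

Take the index $a$ belonging to $b$, and let $t^0$ be the point chosen in the corresponding box that contains $t$. By (5.1) and $\|x-y\|\le h$,
$$G(x)b(t^0)=\kappa^i+h\zeta,\qquad\|\zeta\|_\infty\le C_1.$$
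The constants $c_1$ and $C_1$ do not depend on $Z$. Fix an integer $Z>\max\{C_1,2/c_1\}$. Choose $\xi\in\Xi$ with $\|\xi+\zeta\|_\infty\le1/Z$, and let $d$ be the direction added for $t^0$, $b$, and $\xi$.

As $h\to0$, uniformly in $x$, we have $b(t^0)-b(t)\to0$, and $G(x)b_{j,0}(t^0)$ tends to the $j$th coordinate vector. Therefore
$$\|G(x)d-\kappa^i\|_\infty\le h/Z+o(h),\qquad\langle\ell,d\rangle\ge c_1h-o(h).$$
Consider the $p$ numbers $\langle g_l(x),d\rangle-\sigma^i_l$. By the first estimate, any two of them differ by at most $2h/Z+o(h)$. By (5.2), their average with weights $\lambda$ is $\langle\ell,d\rangle$. Since $2/Z<c_1$, they are all positive for small $h$. Thus $\langle g_l(x),d\rangle>0$ for all $l$. For small $h$ the point $x$ is interior to $X$, so $d$ eliminates it. □

**Theorem 5.1.** *For an $s$-free problem, the algorithm with $Z$ and $h_0$ from Proposition 5.1 returns a set $S$ with*
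$$\operatorname{err}(S)\le\varepsilon\qquad\text{and}\qquad|S|\le C\varepsilon^{-1-(p-2)/s}.$$

*Proof.* Let $\operatorname{dist}(x,\mathscr E)>\varepsilon$, and write $x=y+v$ as in Lemma 2.2. Then $\|v\|>\varepsilon$. If $\|v\|>h_0$, a direction of $S_0$ eliminates $x$. Otherwise Proposition 5.1 applies at one of the scales used. Scale $h$ contributes $O(h^{-1-(m-1)/s})$ directions, and these bounds form a geometric series. □

**Remark 5.1.** Random directions cannot achieve this count when $p\ge3$ and $s\ge2$. Let the problem be $1$-free, with $n\ge p$. Let each of $k$ directions be uniformly distributed on the sphere. They need not be independent, so a random rotation of any fixed set is allowed.

Fix an interior weight $\lambda$ and a unit vector $v\in W(\lambda)^\perp$. By Lemma 2.2, the point $y(\lambda)+(2L\varepsilon/\mu)v$ must be eliminated. By (2.2), this requires a direction whose projection onto the $(p-1)$-dimensional space $W(\lambda)$ is $O(\varepsilon)$. Hence $\operatorname{err}(S)\le\varepsilon$ has probability at most $Ck\varepsilon^{p-1}$.

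### 5.2. Almost every problem in high dimension

Fix convex $C^\infty$ functions $\phi_i$ on $\mathbb R^n$, possibly zero, and consider the family
$$f_i(x)=\phi_i(x)+\tfrac12x^TQ_ix+c_i^Tx,\qquad Q_i\succ0.\tag{5.3}$$
"Almost every" refers to Lebesgue measure on the open set $\mathcal U$ of parameters $(Q_i,c_i)_{i\in[p]}$. For each parameter, $X$ may be any hypercube that satisfies Assumption 2.1. For $s=1$, the next result is known with linear perturbations and a weaker condition on $n$ [7, Theorem 4.1].

**Proposition 5.2.** *If $n\ge p(|A_s|+1)$, then almost every problem in (5.3) is $s$-free.*

*Proof.* Let $y_\beta=\partial^\beta y(t)/\beta!$ and $H=\nabla^2f_t(y(t))$, where $f_t$ is the weighted sum for $t$. All multi-indices below belong to $A_s$. This set is closed under decreasing a coordinate.

*Step 1: changing one Taylor coefficient.* Fix $t$, a parameter, $j\in[m]$, and $\alpha$. Suppose that the vectors $y_\beta$ with $1\le|\beta|\le|\alpha|$ are independent. Let $V$ be the orthogonal complement of those among them with $\beta\ne\alpha$. Then $\dim V\ge n-|A_s|$.

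For $w\in V$ we define a polynomial $q_w$, linear in $w$. If $\alpha=0$, let $q_w(x)=w^Tx$. Otherwise choose $z\in V$ with $\langle z,y_\alpha\rangle=1$, and let
$$q_w(x)=\tfrac12(x-y(t))^T\big(wz^T+zw^T-\langle w,y_\alpha\rangle zz^T\big)(x-y(t)).$$
In both cases, for $|\beta|\le|\alpha|$, the coefficient of $\tau^\beta$ in $\nabla q_w(y(t+\tau))$ is $w$ if $\beta=\alpha$ and $0$ otherwise.

Add $(1-t_j)q_w$ to $f_j$, and add $-t_jq_w$ to every other objective. For small $w$ this stays in the family (5.3), up to additive constants. It adds $\nabla q_w$ to row $j$ of $G$ and leaves the other rows unchanged. The new minimizer $\tilde y=\tilde y(t+\tau)$ satisfies
$$\nabla f_{t+\tau}(\tilde y)+\tau_j\nabla q_w(\tilde y)=0.$$
The coefficient of $\tau^\beta$ in this equation determines $H\tilde y_\beta$ from the coefficients with componentwise smaller indices. Induction on $|\beta|$ therefore gives two facts.

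- (a) Among the $y_\beta$ with $|\beta|\le|\alpha|+1$, only $y_{\alpha+e_j}$ changes, if its index is in $A_s$. It changes by $-H^{-1}w$.
- (b) Among the $\Gamma_{l,\beta}$ with $|\beta|\le|\alpha|$, only $\Gamma_{j,\alpha}$ changes. It changes by $w$.

*Step 2: counting dimensions.* Form two lists, each ordered by increasing degree: the vectors $y_\beta$ with $\beta\ne0$, and the vectors $\Gamma_{j,\alpha}$. Call a point of $\Lambda\times\mathcal U$ *bad* if one of the lists is dependent. At a bad point, select the first vector that lies in the span of its predecessors. Use the first list if it is dependent, and the second list otherwise.

If the selected vector is $y_\beta$, write $\beta=\alpha+e_j$ and apply (a). If it is $\Gamma_{j,\alpha}$, apply (b). In either case the hypothesis of Step 1 holds. The selected vector can thus be moved in a space of dimension at least $n-|A_s|$ while its predecessors stay fixed. There are fewer than $m|A_s|$ predecessors.

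The component of this vector orthogonal to its predecessors is a smooth function near the given point. Its derivative there has rank at least $n-p|A_s|\ge m+1$. So the bad points at which this vector is selected lie locally in a submanifold of codimension $m+1$. Countably many such submanifolds cover all bad points. Each has dimension less than $\dim\mathcal U$, so their projections to $\mathcal U$ have measure zero. □

We now obtain the main result.

**Theorem 5.2.** *Let $p\ge3$, $n\ge p^2$, and $s=\lfloor(n/p^2)^{1/(p-2)}\rfloor$. Almost every problem in (5.3) is $s$-free and, under Assumption 2.1, satisfies*
$$K(\varepsilon)\le C\varepsilon^{-1-(p-2)/s}.$$
*For $p=3$ one may take $s=\lfloor n/6\rfloor$.*

*Proof.* We have $|A_s|\le(p-1)s^{p-2}$, so $p(|A_s|+1)\le p^2s^{p-2}\le n$. For $p=3$ we have $|A_s|=2s-1$, so $p(|A_s|+1)=6s$. Apply Proposition 5.2 and Theorem 5.1. □

For example, for almost every quadratic problem with three objectives in $\mathbb R^{60}$, $O(\varepsilon^{-1.1})$ adapted directions suffice. At least of order $\varepsilon^{-2}$ random directions are needed.

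### 5.3. A lower bound for every analytic problem

Call $\lambda\in\Lambda$ *saturated* if $N(y(\lambda))\cup-N(y(\lambda))=W(\lambda)^\perp$. By (2.3), every interior weight is saturated.

A direction can stay very close to $W(\lambda)^\perp$ along a long arc of weights, as the algorithm shows. A lower bound therefore needs test points that such directions cannot eliminate in large numbers. We obtain them from a formal expansion of the kind used for slow manifolds in singular perturbation theory.

**Proposition 5.3.** *Let the problem be analytic. Let $\tau\mapsto\lambda(\tau)$ be an analytic arc of saturated weights with a fixed support $I$. Suppose that $W(\lambda(\tau))$ has constant dimension but is not constant. Then there is $\nu\in\mathbb N$ such that, for $\varepsilon\le1/\nu$, every finite set $S$ of unit vectors with $\operatorname{err}(S)\le\varepsilon$ contains at least $1/(\nu\varepsilon)$ vectors $d$ satisfying*
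$$\max_{i\in I}|\langle g_i(y(\lambda(\tau))),d\rangle|\le\nu\varepsilon\quad\text{for some }\tau.\tag{5.4}$$

*Proof.* Write $y(\tau)$ and $W(\tau)$ along the arc, and let $H(\tau)=\nabla^2f_{\lambda(\tau)}(y(\tau))$.

*Step 1: a field of ascent vectors.* Since $W$ is not constant, there is $i\in I$ such that $F=g_i$ satisfies $\frac d{d\tau}F(y(\tau))\notin W(\tau)$ on an open interval $T$. Since $H\succ0$, we have $\mathbb R^n=HW^\perp\oplus W$. After shrinking $T$, there are therefore analytic functions $v(\tau)\in W(\tau)^\perp\setminus\{0\}$ and $\beta(\tau)\in\mathbb R^p$, the latter supported in $I$, with
$$Hv+\sum_l\beta_lg_l(y)=\frac d{d\tau}F(y).\tag{5.5}$$
By saturation, the two closed sets $\{\tau:\pm v(\tau)\in N(y(\tau))\}$ cover $T$. One of them has interior. Shrinking $T$, and changing the signs of $F,v,\beta$ if needed, we may assume $v(\tau)\in N(y(\tau))$ on $T$. Translate the parameter so that $0\in T$, and put $\lambda(\tau,h)=\lambda(\tau)+h\beta(\tau)$.

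*Step 2: a formal curve.* Let $\mathcal O$ be the ring of analytic functions on $T$. The equation
$$\nabla f_{\lambda(\tau,h)}(\hat x)=h\,\partial_\tau\big[F(\hat x)\big]$$
has a formal solution $\hat x=y+hv+h^2x_2+\cdots\in\mathcal O[[h]]^n$. Indeed, the coefficient of $h$ is (5.5), and the coefficient of $h^j$ expresses $Hx_j$ through earlier coefficients and their derivatives.

Expand $F(\hat x)=\sum_k\tau^k\hat a_k$ at $\tau=0$, with $\hat a_k\in\mathbb R[[h]]^n$. The ring $\mathbb R[[h]]$ is a local principal ideal domain. So the module generated by the $\hat a_k$ is free, and by Nakayama's lemma it has a basis $\hat a_{k_1},\dots,\hat a_{k_\varrho}$ chosen among them. Let $\hat A$ be the matrix with these columns. Then $F(\hat x)=\hat A\hat\chi$ for some $\hat\chi\in\mathbb R[[\tau,h]]^\varrho$, and the coefficient of $\tau^{k_l}$ in $\hat\chi$ is the $l$th coordinate vector.

The matrix $\hat A$ has a left inverse whose entries are Laurent series in $h$. Applying it and using the identity theorem shows that $\hat\chi\in\mathcal O[[h]]^\varrho$. Thus, in $\mathcal O[[h]]^n$,
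$$F(\hat x)=\hat A\hat\chi,\qquad\nabla f_{\lambda(\tau,h)}(\hat x)=h\hat A\,\partial_\tau\hat\chi.\tag{5.6}$$
Put $D=\max\{1,k_1,\dots,k_\varrho\}$. Let $\chi(\tau,h)$ be the truncation of $\hat\chi$ after the term in $h^{D+1}$.

*Step 3: real test points.* Fix a compact interval $T_0\subset T$ around $0$. We claim that for each small real $h>0$ there is a real $n\times\varrho$ matrix $A$ with the following property. For every $\tau\in T_0$ there are $x\in\mathbb R^n$ and $\xi,\zeta\in\mathbb R^\varrho$ such that
$$\begin{gathered}F(x)=A\xi,\qquad\nabla f_{\lambda(\tau,h)}(x)=hA\zeta,\qquad\|x-y(\tau)-hv(\tau)\|^2\le h^3,\\ \|\xi-\chi(\tau,h)\|\le h^{D+1},\qquad\|\zeta-\partial_\tau\chi(\tau,h)\|\le h^{D+1}.\end{gathered}\tag{5.7}$$

This is a first-order property of $h$ in $\mathbb R_{\rm an}$, so it suffices to verify it in $\mathbb H$. There we take $A=\hat A$. An element $\tau$ of the interval $T_0$ in $\mathbb H$ is a real number $\bar\tau\in T_0$ plus an infinitesimal. Expand $\hat x$, $\hat\chi$, and $\partial_\tau\hat\chi$ as formal power series in $\tau-\bar\tau$ and $h$, and substitute these two infinitesimals. This defines $x,\xi,\zeta$ with coordinates in $\mathbb H$. Substitution preserves identities of formal power series, so the equations in (5.7) follow from (5.6). The inequalities hold because their left sides have higher order in $h$ than their right sides. This proves the claim.

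For small real $h$, fix $A$ and a point $x(\tau)$ as in (5.7) for each $\tau\in T_0$. By Lemma 2.2(ii), $\operatorname{dist}(x(\tau),\mathscr E)\ge c_2h$ for a constant $c_2>0$.

*Step 4: each direction eliminates few test points.* Suppose that a unit vector $d$ eliminates $x=x(\tau)$. The entries of $\lambda(\tau,h)$ are bounded below by a positive constant on $I$ and vanish elsewhere. By Lemma 2.1,
$$0<|\langle g_l(x),d\rangle|\le C|\langle\nabla f_{\lambda(\tau,h)}(x),d\rangle|=O(h)\qquad(l\in I).\tag{5.8}$$
In particular, $A^Td\ne0$. Put $a=A^Td/\|A^Td\|$, which does not depend on $\tau$, and let $\psi_a=\langle a,\chi\rangle$. From (5.7) and (5.8),
$$|\psi_a(\tau,h)|\le Ch\,|\partial_\tau\psi_a(\tau,h)|+2h^{D+1}.\tag{5.9}$$

For every unit vector $a$, the function $\psi_a(\cdot,0)$ vanishes at $0$ to order at most $D$, since its coefficient of $\tau^{k_l}$ is $a_l$. Apply the Weierstrass preparation theorem with parameters $(a,h)$, and use compactness of the unit sphere. We obtain $\tau_1>0$ such that $\psi_a=UP$ whenever $|\tau|,h\le\tau_1$. Here $P$ is a monic polynomial in $\tau$ of degree at most $D$, and $|U|\ge c$ and $|\partial_\tau U|\le C$ uniformly in $a$.

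If $Bh\le1$ and $\tau$ is at distance at least $Bh$ from all complex roots of $P$, then
$$|\psi_a|\ge c(Bh)^D,\qquad|\partial_\tau\psi_a|\le\Big(\frac D{Bh}+C\Big)|\psi_a|.$$
For a large constant $B$ and small $h$, these bounds contradict (5.9). So the parameters $\tau\in[-\tau_1,\tau_1]$ for which $d$ eliminates $x(\tau)$ lie in at most $D$ intervals of length $2Bh$.

Take $h=2\varepsilon/c_2$. Then all test points must be eliminated, which requires at least $\tau_1/(DBh)$ directions. By (5.8), each of them satisfies (5.4) when $\nu$ is large enough. □

**Theorem 5.3.** *Let the problem be analytic and satisfy Assumption 2.1. Then either a finite perfect set exists or $K(\varepsilon)\ge c/\varepsilon$.*

*Proof.* Suppose that no perfect set exists. By Theorem 3.1, there is a least $q$ such that infinitely many ascent cones have dimension $q$. Let $\mathcal L$ be the finite set of spans of ascent cones of smaller dimension.

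By Lemma 3.1, each facet of a $q$-dimensional ascent cone is covered by the members of $\mathcal L$. Being convex, it lies in one of them, so its span belongs to $\mathcal L$. This has two consequences for ascent cones of dimension $q$. Only finitely many of them have a given span. Also, if one has at least two facets, its span is the sum of two members of $\mathcal L$. Hence infinitely many subspaces occur as spans of ascent cones with at most one facet. These cones satisfy $N(y)\cup-N(y)=\operatorname{span}N(y)$.

By Tucker's theorem [13], for each $y\in\mathscr E$ there are $\lambda\ge0$ and $v\in N(y)$ with
$$\sum_i\lambda_ig_i(y)=0,\qquad\lambda_i+\langle g_i(y),v\rangle>0\quad(i\in[p]).$$
Since $y$ is efficient, $\lambda\ne0$. After normalization, $y=y(\lambda)$ and $\operatorname{span}N(y)=W(\lambda)^\perp$. Therefore $W$ takes infinitely many values on the saturated weights.

The saturated weights with a given support and a given value of $\dim W$ form a definable set. By Theorem 2.1(i), one of these sets contains a connected analytic submanifold on which $W$ is not constant. Then $W$ is not constant along some segment in a chart, and Proposition 5.3 applies. □

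**Corollary 5.1.** *Under Assumption 2.1, an analytic biobjective problem either has a finite perfect set or satisfies $c/\varepsilon\le K(\varepsilon)\le C/\varepsilon$. An analytic $s$-free problem with $p\ge3$ and $s\ge2$ satisfies*
$$c\,\varepsilon^{-1}\le K(\varepsilon)\le C\varepsilon^{-1-(p-2)/s}.$$

*Proof.* A biobjective problem with no perfect set has distinct minimizers, since otherwise it has a single ascent cone. It is then $1$-free by Example 3.2. In the second case, $\partial_1\Gamma_1$ is not in the span of the $\Gamma_j$. So $W$ varies on the interior weights, and no perfect set exists. Apply Theorems 5.1 and 5.3. □

### 5.4. Sharpness of the dependence on the dimension

The exponent in Theorem 5.2 exceeds $1$ by an amount of order $n^{-1/(p-2)}$. Since $s$-freeness persists under small smooth perturbations, so does this exponent. We show that no bound with this stability has an excess of smaller order. The proof uses a Borel–Cantelli argument of the type common in metric Diophantine approximation.

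**Theorem 5.4.** *Let $p\ge3$, and let $f$ be analytic and $2$-free. Put*
$$\sigma=\big\lceil(2n)^{1/(p-2)}\big\rceil,\qquad\gamma=\frac1{2(p-1)\sigma}.$$
*There are problems $\tilde f$ with $\tilde f-f$ arbitrarily small in $C^\infty$ that satisfy Assumption 2.1, have the same efficient set, are analytic near it, and have $K(\varepsilon)\ge c\,\varepsilon^{-1-\gamma}$.*

*Proof.* *Step 1: the perturbation.* The $\Gamma_j(t)$ are independent, $g_p(y(t))=-\sum_jt_j\Gamma_j(t)$, and $\partial_jy=-H^{-1}\Gamma_j$ with $H=\nabla^2f_t(y(t))$. Hence $y$ embeds a neighborhood of $\Lambda$ as an analytic submanifold. For $x$ near $\mathscr E$, let $t(x)$ be the parameter of the nearest point of this submanifold. Let $\Pi(t)$ be the orthogonal projection onto its normal space.

Put $r=p-2$ and write $t=(t_1,t')$ with $t'\in\mathbb R^r$. Let $\omega_1,\dots,\omega_m:\mathbb R^r\to\mathbb R^n$ be polynomials of degree less than $\sigma$ in each variable, and let $\omega_p=0$. Near $\mathscr E$, define
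$$\tilde f_i(x)=f_i(x)+\Big\langle\omega_i(t')-\sum_{j=1}^mt_j\omega_j(t'),\ x-y(t)\Big\rangle,\qquad t=t(x).$$
Extend the added term to $\mathbb R^n$ by a fixed smooth cutoff.

The gradients of the added terms at $y(t)$ have weighted average zero. So, if the coefficients of $\omega$ lie in a small cube $\Omega$ around $0$, then $\tilde f$ is strongly convex, has the same map $y$, and is $2$-free. Moreover,
$$\tilde\Gamma_j(t)=\Gamma_j(t)+\Pi(t)\omega_j(t').\tag{5.10}$$
We prove the lower bound for almost every $\omega\in\Omega$.

Fix a closed cube $T_1\times T'$ in the interior of $\Lambda$. Call a unit vector $d$ *$\eta$-active at $t'\in T'$* if $\|\tilde\Gamma(t_1,t')d\|\le\eta$ for some $t_1\in T_1$.

*Step 2: each segment needs many directions.* Fix $\omega$. By $2$-freeness, Proposition 5.3 applies to each segment $T_1\times\{t'\}$. So for each $t'$ there is $\nu\in\mathbb N$ with this property: whenever $\operatorname{err}(S)\le\varepsilon\le1/\nu$, at least $1/(\nu\varepsilon)$ members of $S$ are $\nu\varepsilon$-active at $t'$. For fixed $\nu$, the set of $t'$ with this property is closed. By Baire's theorem, a single $\nu$ works on some subcube $T''\subseteq T'$.

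*Step 3: each direction is active on few segments.* For $\eta=2^{-k}$, put $q=\lfloor\eta^{-\gamma}\rfloor$ and consider the grid $T'\cap q^{-1}\mathbb Z^r$. It has at most $q$ values in each coordinate. We claim that, for almost every $\omega$ and all large $k$, no unit vector is $\eta$-active at more than $r\sigma q^{r-1}$ grid points.

Define a *tree* in $\mathbb R$ to be a set of $\sigma$ points. A tree in $\mathbb R^r$ is a union of $\sigma$ sets $\{a\}\times\mathcal T_a$, with distinct numbers $a$ and trees $\mathcal T_a\subset\mathbb R^{r-1}$. It has $M=\sigma^r\ge2n$ points.

A set of grid points that contains no tree has at most $r\sigma q^{r-1}$ elements. Indeed, fewer than $\sigma$ of its slices contain a tree, and by induction each other slice has at most $(r-1)\sigma q^{r-2}$ elements.

Each point of a tree in the grid has an interpolation polynomial that equals $1$ there and $0$ at the other points of the tree. It is the product of $r$ univariate Lagrange polynomials, one for each level of the tree. It has degree less than $\sigma$ in each variable, and its coefficients are $O(q^{r(\sigma-1)})$.

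Suppose that the claimed bound fails at $\eta$. Then some $d$ is $\eta$-active on a tree. Round $d$ and the corresponding $M$ values of $t_1$ to fixed $\eta$-nets. We obtain a unit vector $d$ and points $t^1,\dots,t^M$, whose last $r$ coordinates form a tree, with
$$\|\tilde\Gamma(t^l)d\|\le C\eta\qquad(l\in[M]).\tag{5.11}$$
There are at most $C\eta^{-(n-1)-M}q^{rM}$ such configurations. We fix one and estimate the measure of the set of $\omega\in\Omega$ that satisfy (5.11).

On the tangent space, $\tilde\Gamma(t)$ agrees with $\Gamma(t)$. It is injective there, because the matrix $(\langle\Gamma_i,H^{-1}\Gamma_j\rangle)_{i,j}$ is positive definite. Thus, for small $\eta$, (5.11) is possible only if $\|\Pi(t^l)d\|\ge c$ for all $l$.

By (5.10), the map $\omega\mapsto(\tilde\Gamma(t^l)d)_{l\in[M]}\in\mathbb R^{mM}$ is affine. Multiplying the interpolation polynomials by the vectors $\Pi(t^l)d/\|\Pi(t^l)d\|^2$ gives a right inverse of its linear part, of norm $O(q^{r(\sigma-1)})$. Hence (5.11) holds on a subset of $\Omega$ of measure at most $C(\eta q^{r(\sigma-1)})^{mM}$.

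Sum over the configurations, and use $m-1=r$ and $q^{m\sigma}\le\eta^{-1/2}$. The claimed bound fails at $\eta$ on a set of measure at most
$$C\eta^{rM-n+1}q^{rMm\sigma}\le C\eta^{rM/2-n+1}\le C\eta.$$
The Borel–Cantelli lemma proves the claim.

*Step 4: double counting.* Let $\operatorname{err}(S)\le\varepsilon$, and choose $\eta=2^{-k}\in[\nu\varepsilon,2\nu\varepsilon)$. The cube $T''$ contains at least $cq^r$ grid points. Count the pairs consisting of a direction of $S$ and a grid point at which it is $\eta$-active. Steps 2 and 3 give
$$\frac{cq^r}{\nu\varepsilon}\le|S|\,r\sigma q^{r-1}.$$
Therefore $|S|\ge cq/\varepsilon\ge c\,\varepsilon^{-1-\gamma}$. □

## 6. CONCLUSION

For strongly convex $C^2$ problems with an interior efficient set, perfect line directions exist exactly when there are finitely many ascent cones. This settles the question of [4] for that class. For analytic problems, no behavior lies between a finite perfect set and a direction count of order $1/\varepsilon$. In high dimension, adapted directions come close to the order $1/\varepsilon$ on almost every problem of the form (5.3), while random directions need the exponent $p-1$. Thus the dependence on the objectives proposed in [4] changes the order of convergence when $p\ge3$, and a larger decision space makes the gain larger.

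These results count directions. They do not cover the discretization of each family of parallel lines or active bound constraints. The constants depend on the problem and may be large. The selection algorithm uses weighted-sum minimizers and their derivatives, so we do not claim that it is cheaper than scalarization. Finally, the perturbations in Theorem 5.4 are not quadratic. For almost every quadratic problem in high dimension, the exact exponent between the bounds of Corollary 5.1 remains open.
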